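# MAXIMUM SMOOTHED LIKELIHOOD FOR DATA MISSING AT RANDOM: A DENSITY-BY-DENSITY COMPARISON WITH THE KERNEL ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a density on $\mathbb R^d$ when coordinates are missing at random in arbitrary, possibly nonmonotone, patterns. The mechanism is unknown and need only be measurable, with the conditional probability of a complete record at least $\delta>0$ throughout $\mathbb R^d$. The smoothing kernel is bounded, radially nonincreasing and compactly supported. We prove that the squared Hellinger risk of the maximum smoothed likelihood estimator of Eggermont and LaRiccia is at most a constant times that of the kernel estimator computed from the complete sample. This holds for every density, sample size and bandwidth, and the constant depends only on $d$, $\delta$ and the kernel. A data-driven version is within a constant factor of the best complete-data bandwidth, with no remainder term. The proof determines the order of the Hellinger risk of the kernel estimator for every density. If the probability of a complete record is merely positive almost surely, the estimator is strongly $L^1$-consistent whenever $h\to0$ and $nh^d\to\infty$. On a cube, the fixed-bandwidth results extend to censoring and to any other observation scheme with the same positivity properties, with an additional term $(nh^d)^{-1}$ in the comparison.

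*Key words and phrases.* Maximum smoothed likelihood, missing at random, EM algorithm, kernel estimator, Hellinger distance, universal consistency.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be independent copies of a random vector $Y$ with density $f^*$ on $\mathbb R^d$. Of each vector we see only the coordinates in a random set $J\subset\{1,\dots,d\}$, so an observation is $X=(J,Y_J)$. The data are missing at random if

$$P(J=I\mid Y=y)=\pi_I(y_I),\qquad \sum_I\pi_I(y_I)=1,\qquad y\in\mathbb R^d. \tag{1.1}$$

The functions $\pi_I$ are unknown. For $x=(I,y_I)$, let $\mu_x(f)$ be the integral of $f$ over the missing coordinates. The likelihood of $f$ is proportional to $\prod_i\mu_{X_i}(f)$, so likelihood methods may ignore the mechanism [Rubin (1976)].

With complete data one could use the kernel estimator

$$\tilde f_h(y)=\frac1n\sum_{i=1}^n A_h(y-Y_i),\qquad A_h(y)=h^{-d}A(y/h). \tag{1.2}$$

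The search for a counterpart of (1.2) for incomplete data goes back at least to Titterington and Mill (1983). Weighting complete records by inverse probabilities [e.g., Dubnicka (2009)] requires the mechanism. For nonmonotone patterns the mechanism is difficult even to model; see Robins and Gill (1997) and Sun and Tchetgen Tchetgen (2018).

Another route starts from Eggermont and LaRiccia (1995). Put $Sf=A_h*f$ and $\mathcal Nf=\exp(S\log f)$. For integral equations with continuous positive kernels, they maximize the likelihood of $\mathcal Nf$ rather than that of $f$. They note that direct observations then give exactly (1.2). The kernel estimator is therefore a likelihood estimator, and one may ask whether it can ignore the mechanism too. In the present problem the criterion is

$$L(f)=\frac1n\sum_{i=1}^n\log\mu_{X_i}(\mathcal Nf), \tag{1.3}$$

which is concave in $f$. Let $\hat f_h$ maximize it over all densities, to within $1/n$, and write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

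Our main result is the following. Suppose that $A$ is a bounded, radially nonincreasing density with compact support, and that a record is complete with conditional probability at least $\delta>0$ at every $y$. Then

$$E\,H^2(\hat f_h,f^*)\le C(d,A,\delta)\;E\,H^2(\tilde f_h,f^*)\qquad\text{for all } f^*,\ n,\ h. \tag{1.4}$$

The density may be discontinuous or unbounded, may vanish on any set, and may have arbitrarily heavy tails. No regularity of the mechanism is required. Thus any bound on the Hellinger risk of (1.2) carries over to incomplete data.

Nonparametric theory for general patterns is recent. The closest work is that of Chérief-Abdellatif and Näf (2026), on posterior distributions, and of Zou, Hu, Kremling and Näf (2026), on nonparametric maximum likelihood. As far as we know, the density estimation rates obtained there concern smoothness classes and are minimax up to logarithmic factors. Our results give adaptive minimax rates with no such factors, also for heavy tails, although only up to smoothness two, the limit for nonnegative kernels. We know of no earlier comparison for individual densities such as (1.4).

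The operator $\mathcal N$ has also been used for finite mixtures, by Levine, Hunter and Chauveau (2011). Rates in such models, under smoothness assumptions, are given by Yu, Li and Qin (2014) and by Du Roy de Chaumaray, Levine and Marbac (2025). For complete data, the prototypes of our distribution-free statements are the $L^1$ theorems of Devroye (1983) and Devroye and Lugosi (1997).

Three obstacles stand in the way of (1.4).

1. Even for smooth $f$, the function $\mathcal Nf$ loses mass of order $h^2$. A direct likelihood comparison therefore gives a squared bias of order $h^2$, where (1.4) requires $h^4$.
2. The stochastic error must be bounded on all of $\mathbb R^d$ without losing a logarithm.
3. We need a lower bound for the risk of (1.2) that is sharp for every density.

These are treated in Sections 4, 5 and 7, respectively.

## 2. Assumptions and main results

Throughout, $A(y)=a(|y|)$ is a probability density, where $a$ is bounded, nonincreasing and zero on $(1,\infty)$. The observations $X_1,\dots,X_n$ are independent and identically distributed. We consider two models.

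**Model M (missing coordinates).** Here $\Omega=\mathbb R^d$ and (1.1) holds. The measure $\mu_x$ is a point mass in the observed coordinates times Lebesgue measure in the others. On observations with pattern $I$, let $Q(dx)=\pi_I(y_I)\,dy_I$.

**Model C (any observation scheme on a cube).** Here $\Omega=[0,1]^d$, $h\le1$, and $X$ is drawn from an arbitrary Markov kernel given $Y$. Let $Q$ be the law of $X$, and $\mu_x$ the conditional law of $Y$ given $X=x$, when $Y$ is uniform. Functions and measures on $\Omega$ are extended to $\mathbb R^d$ by repeated reflection before any convolution, including the one in (1.2).

The estimator uses only the measures $\mu_{X_i}$. For example, suppose that the coordinates of $Y$ are right censored by an independent vector. Then $\mu_x$ is uniform on the set of values compatible with $x$, whatever the censoring law.

In both models $S$ has a symmetric kernel $s(y,z)$, and $S1=1$. The law $P$ of $X$ satisfies

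$$P(dx)=\mu_x(f^*)\,Q(dx),\qquad \int\mu_x(g)\,Q(dx)=\int_\Omega g\quad(g\ge0). \tag{2.1}$$

Call $x$ *complete* if $\mu_x$ is a point mass, and let $\pi(y)=P(X\text{ is complete}\mid Y=y)$. The positivity condition is

$$\pi(y)\ge\delta>0\qquad\text{for almost every }y\in\Omega. \tag{2.2}$$

The supremum of $L$ is finite, because $\mathcal Nf\le Sf$. We do not require it to be attained. By $\hat f_h$ we mean any density, depending measurably on the data, with

$$L(\hat f_h)\ge\sup_fL(f)-1/n. \tag{2.3}$$

Such a density is produced by the nonlinearly smoothed EM (NEMS) algorithm. For a density $f$ with $L(f)>-\infty$, put

$$\nu_i^f(dy)=\frac{\mathcal Nf(y)\,\mu_{X_i}(dy)}{\mu_{X_i}(\mathcal Nf)},\qquad f'=S\Big(\frac1n\sum_{i=1}^n\nu_i^f\Big), \tag{2.4}$$

and iterate $f_{p+1}=f_p'$. Each step imputes the missing values from $\mathcal Nf_p$ and then forms a kernel estimate.

**THEOREM 2.1.** *If $f_1$ is a positive continuous density, then $L(f_p)$ increases to $\sup L$. In Model C with $f_1=1$,*

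$$\sup L-L(f_p)\le\{d\log(1/h)+C(d,A)\}/p.$$

The risks are governed by two quantities. Let $\mathcal F$ be the unitary Fourier transform. In Model M put

$$B=\int\min(1,h^4|\omega|^4)\,\big|\mathcal F\sqrt{f^*}(\omega)\big|^2\,d\omega,\qquad V=\int\min\Big(f^*,\frac1{nh^d}\Big). \tag{2.5}$$

In Model C, let $B$ be the corresponding sum over the orthonormal cosine expansion of $\sqrt{f^*}$, and let $V=(nh^d)^{-1}$.

**THEOREM 2.2.** *In either model, under (2.2), for every $f^*$, $n$ and $h$,*

$$E\,H^2(\hat f_h,f^*)\le C(d,A,\delta)\,(B+V).$$

**THEOREM 2.3.** *There is a $c=c(d,A)>0$ such that, for every $f^*$, $n$ and $h$, the complete-data estimator satisfies $E\,H^2(\tilde f_h,f^*)\ge c(B+V)$ on $\mathbb R^d$, and $E\,H^2(\tilde f_h,f^*)\ge cB$ on the cube.*

Together these give the comparison.

**THEOREM 2.4.** *Assume (2.2). There is a $C=C(d,A,\delta)$ such that the following hold for every $f^*$, $n$ and $h$.*

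(a) *In Model M,* $\;E\,H^2(\hat f_h,f^*)\le C\,E\,H^2(\tilde f_h,f^*)$.

(b) *In Model C,* $\;E\,H^2(\hat f_h,f^*)\le C\{E\,H^2(\tilde f_h,f^*)+(nh^d)^{-1}\}$.

(c) *On $\mathbb R^d$, the ratio of $E\,H^2(\tilde f_h,f^*)$ to $B+V$ lies between two positive constants that depend only on $d$ and $A$.*

PROOF. Parts (a) and (b) follow from Theorems 2.2 and 2.3. With complete data, $L(f)=\int\tilde f_h\log f$, which is maximal at $\tilde f_h$. Hence Theorem 2.2 with $\delta=1$ gives the upper bound in (c), and Theorem 2.3 gives the lower bound. □

Consistency requires less than (2.2).

**THEOREM 2.5.** *In either model, suppose only that $\pi(Y)>0$ almost surely. Let $h=h_n$ be deterministic, with $h\to0$ and $nh^d\to\infty$. For every $f^*$ and $t>0$ there is a $c>0$ such that, for all large $n$,*

$$P(\|\hat f_h-f^*\|_{L^1}>t)\le e^{-cn}.$$

*In particular, $\hat f_h\to f^*$ in $L^1$ almost surely.*

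In Section 6 we select the bandwidth by splitting the sample. The resulting estimator $\hat f$ uses neither the mechanism nor $\delta$.

**THEOREM 2.6.** *In Model M, under (2.2), for every $f^*$ and $n\ge2$,*

$$E\,H^2(\hat f,f^*)\le C(d,A,\delta)\,\inf_{h>0}E\,H^2(\tilde f_h,f^*).$$

For $0<\beta\le2$ and $0<\gamma\le1$, let $\mathcal D(\beta,\gamma,R)$ be the class of densities $f$ on $\mathbb R^d$ for which $\sqrt f$ has Sobolev $W^{\beta,2}$-norm at most $R$ and $\int_{\{f>0\}}f^{1-\gamma}\le R$.

**COROLLARY 2.7.** *In Model M, under (2.2),*

$$\sup_{f^*\in\mathcal D(\beta,\gamma,R)}E\,H^2(\hat f,f^*)=O\big(n^{-2\beta\gamma/(2\beta+\gamma d)}\big).$$

*For sufficiently large $R$, no estimator has a smaller order, even with complete data.*

REMARK 2.8. Our constants are large, and we have not sought the best dependence on $\delta$. The comparison is for Hellinger loss. It gives $L^1$ bounds through $\|f-g\|_{L^1}\le2H(f,g)$, but we do not claim a comparison between the two $L^1$ risks. The statistical results do not cover schemes without complete observations.

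In Sections 4, 5 and 7 we rescale $y$ so that $h=1$. This preserves $H$, $B$, $V$ and (2.3). The cube then has volume $nV$. We put

$$r^2=B+V.$$

We always have $1/n\le Cr^2$, by Lemma 7.2 in Model M and because $h\le1$ in Model C. Unless stated otherwise, $c$ and $C$ depend only on $d$ and $A$, while $C_\varepsilon$ may also depend on a small parameter $\varepsilon$. Section 7 is independent of Sections 3–6.

## 3. The algorithm

We prove Theorem 2.1 by the method of Csiszár and Tusnády (1984). The two inequalities below correspond to (1.13) and (1.14) of Eggermont and LaRiccia (1995), but no maximizer is assumed to exist. Write $D$ for Kullback–Leibler divergence.

PROOF OF THEOREM 2.1. By Jensen's inequality and the symmetry of $S$,

$$L(f')-L(f)\ge\frac1n\sum_i\int S\{\log(f'/f)\}\,d\nu_i^f=D(f'|f)\ge0. \tag{3.1}$$

Let $g$ be a compactly supported density with $L(g)>-\infty$. Both $\mathcal Ng$ and $g'$ are bounded and compactly supported, so $\int g'\log g=n^{-1}\sum_i\int\log\mathcal Ng\,d\nu_i^g$ is finite. Suppose that $D(g'|f)<\infty$. Averaging and smoothing do not increase divergence, and therefore

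$$D(g'|f')\le\frac1n\sum_iD(\nu_i^g|\nu_i^f)=\int g'\log\frac gf+L(f)-L(g)\le D(g'|f)+L(f)-L(g). \tag{3.2}$$

Now $D(g'|f_1)$ is finite. Summing (3.2) along the iteration and using (3.1), we get

$$L(g)-L(f_p)\le D(g'|f_1)/p.$$

In Model C with $f_1=1$, the bound $g'\le Ch^{-d}$ gives the stated rate. In Model M, truncate an arbitrary density to large balls and renormalize. Since $A$ has compact support, monotone convergence shows that compactly supported densities suffice to approach $\sup L$. □

## 4. The basic inequality

For nonnegative integrable functions $q$ and $\rho$, define, with $0/0=0$,

$$\chi_{q,\rho}(x)=\frac{\mu_x(q)-\mu_x(\rho)}{\mu_x(q)+\mu_x(\rho)},\qquad \Lambda^2(q,\rho)=\int\frac{\{\mu_x(q)-\mu_x(\rho)\}^2}{\mu_x(q)+\mu_x(\rho)}\,Q(dx).$$

The use of this bounded substitute for a log-likelihood ratio follows the treatment of convex models in van de Geer (2000).

**LEMMA 4.1.** *With $\chi=\chi_{q,\rho}$ and $\Lambda=\Lambda(q,\rho)$,*

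$$\int\pi\,(\sqrt q-\sqrt\rho)^2\le\Lambda^2\le2H^2(q,\rho), \tag{4.1}$$

$$2P\chi\le\int(q-\rho)-\tfrac12\Lambda^2+10H^2(\rho,f^*), \tag{4.2}$$

$$P\chi^2\le2\Lambda^2+2H^2(\rho,f^*). \tag{4.3}$$

PROOF. The triangle inequality in $L^2(\mu_x)$ and (2.1) give

$$\int\big\{\sqrt{\mu_x(q)}-\sqrt{\mu_x(\rho)}\big\}^2\,Q(dx)\le H^2(q,\rho).$$

For $s,t\ge0$, the quantity $(s-t)^2/(s+t)$ lies between $(\sqrt s-\sqrt t)^2$ and twice that. This proves the right half of (4.1). Integrating over complete observations only proves the left half.

Direct calculation gives

$$2\int\chi\,\mu_x(\rho)\,dQ=\int(q-\rho)-\Lambda^2,\qquad \int\chi^2\mu_x(\rho)\,dQ\le\Lambda^2.$$

Write $\sqrt{\mu_x(f^*)}=\sqrt{\mu_x(\rho)}+w(x)$, so that $\|w\|_{L^2(Q)}\le H(\rho,f^*)$. Then (4.3) is immediate. Expanding the square also gives

$$2P\chi\le\int(q-\rho)-\Lambda^2+4\Lambda H(\rho,f^*)+2H^2(\rho,f^*),$$

which implies (4.2). □

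Fix a small $\varepsilon>0$ and assume that $r$ is small enough, depending on $\varepsilon$. Lemma 7.1 supplies a positive density $\varphi$ with the following properties. If $\rho=\mathcal N\varphi$ and $\eta=S\rho/\varphi-1$, then

$$|\nabla\log\varphi|\le2\varepsilon,\qquad|\eta|\le C\varepsilon,\qquad H^2(\varphi,f^*)+H^2(\rho,f^*)+\int\varphi\eta^2\le C_\varepsilon B. \tag{4.4}$$

In particular, $\rho(y)/\varphi(z)=1+O(\varepsilon)$ for $|y-z|\le1$. Since $\varphi\le2f^*+2(\sqrt\varphi-\sqrt{f^*})^2$, we also have

$$\int\min(\varphi,1/n)\le C_\varepsilon r^2. \tag{4.5}$$

We treat separately the region where observations are scarce. In Model M, partition $\mathbb R^d$ into a grid of half-open cubes of diameter $\varepsilon$, called tiles. Let $\Omega_0$ be the union of the tiles on which $\varphi\le1/n$ throughout. In Model C let $\Omega_0$ be empty. Put $\Omega_1=\Omega\setminus\Omega_0$, and let $\Omega_0^+$ be the set of points within distance 1 of $\Omega_0$.

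In Model M we have $\varphi\ge c/n$ on $\Omega_1$ and $\varphi\le C/n$ on $\Omega_0^+$. Thus, in both models,

$$|\Omega_1|\le C_\varepsilon nr^2,\qquad\int_{\Omega_0^+}\varphi\le C_\varepsilon r^2. \tag{4.6}$$

For a density $f$, put $v=\sqrt{f/\varphi}$, $u=v-1$ and $e=H(f,\varphi)=\|u\|_{L^2(\varphi)}$. With $T(y)$ the tile containing $y$, define

$$q_f(y)=\begin{cases}\rho(y)\,\{Sv(y)\}^2,&y\in\Omega_1,\\[2pt] \displaystyle\int a\big(\operatorname{dist}(z,T(y))\big)f(z)\,dz,&y\in\Omega_0,\end{cases}$$

and

$$\mathcal E(f)=\int_{\Omega_1}\rho\,\{S(v^2)-(Sv)^2\}\ge0.$$

On $\Omega_1$ we have $\mathcal Nf=\rho(\mathcal Nv)^2\le\rho(Sv)^2$. On $\Omega_0$ we have $\mathcal Nf\le Sf\le q_f$. Hence

$$\mathcal Nf\le q_f\qquad\text{everywhere}. \tag{4.7}$$

The square-root bound on $\Omega_1$, and the variance term $\mathcal E$ that accompanies it, are adapted from Section 4 of Eggermont and LaRiccia (1995).

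**LEMMA 4.2.** *For every density $f$,*

$$\int(q_f-\rho)+\mathcal E(f)\le C\varepsilon e^2+C_\varepsilon(re+r^2), \tag{4.8}$$

$$e^2\le C\{\mathcal E(f)+H^2(q_f,\rho)\}+C_\varepsilon r^2, \tag{4.9}$$

$$H^2(q_f,\rho)+\int_{\Omega_0}q_f\le Ce^2+C_\varepsilon r^2. \tag{4.10}$$

PROOF. Let $M=\int_{\Omega_0^+}f$. By (4.6), $M\le2e^2+C_\varepsilon r^2$.

The level sets of $A$ are balls of radius at most 1, so $\int a((|y|-\varepsilon)_+)\,dy\le1+C\varepsilon$. Also $\rho S(v^2)=(1+O(\varepsilon))Sf$. It follows that

$$\int_{\Omega_0}q_f\le\int_{\Omega_0}Sf+C\varepsilon M\le\int_{\Omega_0}\rho S(v^2)+C\varepsilon M. \tag{4.11}$$

By the symmetry of $S$, we have $\int\rho S(v^2)=\int(1+\eta)f$ and $\int\rho=\int(1+\eta)\varphi$. Since $f$ and $\varphi$ both have mass one,

$$\int(q_f-\rho)+\mathcal E(f)\le\int\eta(f-\varphi)+C\varepsilon M=\int\eta\varphi\,(2u+u^2)+C\varepsilon M.$$

Now (4.4) and the Cauchy–Schwarz inequality give (4.8). The loss of mass under $\mathcal N$ enters only through the difference $f-\varphi$, and this is what preserves the second-order bias.

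For small $\varepsilon$ we have $\varphi\le2S\rho$, so $e^2\le2\int\rho S(u^2)$. The part of this integral over $\Omega_1$ is

$$\int_{\Omega_1}\rho S(u^2)=\mathcal E(f)+\int_{\Omega_1}(\sqrt{q_f}-\sqrt\rho)^2. \tag{4.12}$$

On $\Omega_0$,

$$\rho S(u^2)\le\rho S(v^2)+\rho\le2q_f+\rho\le4(\sqrt{q_f}-\sqrt\rho)^2+5\rho.$$

With (4.6), this proves (4.9).

Finally, the left side of (4.12) is at most $Ce^2$, and the first inequality in (4.11) gives $\int_{\Omega_0}q_f\le CM$. These bounds and (4.6) prove (4.10). □

Write $\chi_f=\chi_{q_f,\rho}$, and let $P_n$ be the empirical law of the observations.

**LEMMA 4.3.** *For $f=\hat f_h$,*

$$\tfrac12\Lambda^2(q_f,\rho)+\mathcal E(f)\le C\varepsilon e^2+C_\varepsilon(re+r^2)+2(P_n-P)\chi_f. \tag{4.13}$$

PROOF. The geometric mean is concave, so $\mathcal N((f+\varphi)/2)\ge(\mathcal Nf+\rho)/2$. Put $t_i=\mu_{X_i}(\mathcal Nf)/\mu_{X_i}(\rho)$. Comparing $f$ with $(f+\varphi)/2$ in (2.3), we obtain

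$$-\frac1n\le\frac1n\sum_i\log\frac{2t_i}{1+t_i}\le\frac1n\sum_i\frac{t_i-1}{t_i+1}\le P_n\chi_f.$$

The last step uses (4.7). Now apply (4.2), (4.4) and (4.8), and recall that $1/n\le Cr^2$. □

## 5. Risk bounds and almost sure convergence

For $t\ge r$ put

$$Z(t)=\sup\{(P_n-P)\chi_f:\ H(f,\varphi)\le t\}.$$

For each $x$, the map $f\mapsto\chi_f(x)$ is continuous in $H$, so the supremum may be taken over a countable set.

**LEMMA 5.1.** *For every $\tau>0$, with probability at least $1-e^{-\tau}$,*

$$Z(t)\le C_\varepsilon\big(rt+t\sqrt{\tau/n}+\tau/n\big).$$

PROOF. We first show that $EZ(t)\le C_\varepsilon rt$.

*Discarding observations.* In Model M, let $\rho_I$ be the marginal of $\rho$ in the coordinates $I$. On a fibre with $y_I$ fixed, either $\rho\le1/n$ throughout, or $\rho\ge c/n$ on a unit cube of the fibre, because $\log\rho$ is Lipschitz. Hence (4.5) gives

$$\int\min(\rho_I,1/n)\,dy_I\le C\int\min(\rho,1/n)\le C_\varepsilon r^2. \tag{5.1}$$

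Call $x$ *good* if $\mu_x(f^*)\le4\mu_x(\rho)$ and, in Model M, also $\mu_x(\rho)\ge1/n$.

Where the first condition fails, $\mu_x(f^*)\le4\{\sqrt{\mu_x(f^*)}-\sqrt{\mu_x(\rho)}\}^2$. This set therefore has probability at most $4H^2(\rho,f^*)$. The set where only the second condition fails has probability at most $C_\varepsilon r^2$, by (5.1). Since $|\chi_f|\le1$, observations that are not good contribute at most $C_\varepsilon r^2$ to $EZ(t)$.

By symmetrization, the remaining contribution is at most $Cn^{-1}E\sup_fG_f$, where

$$G_f=\sum_{i:\,X_i\text{ good}}g_i\,\chi_f(X_i)$$

and the $g_i$ are independent standard normal variables.

*Comparison with a linear process.* This step is a Gaussian form of the vector contraction principle [cf. Maurer (2016)]. Let $\nu_x=\rho\mu_x/\mu_x(\rho)$, and consider the vector

$$\theta_x(f)=\Big(1_{\Omega_1}Sv,\ \sqrt{\mu_x(1_{\Omega_0}q_f)/\mu_x(\rho)}\Big)\in L^2(\nu_x)\oplus\mathbb R.$$

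Then $\chi_f(x)=(\|\theta_x(f)\|^2-1)/(\|\theta_x(f)\|^2+1)$, which is a 2-Lipschitz function of $\theta_x(f)$.

The second component vanishes in Model C. In Model M, the function $1_{\Omega_0}q_f$ is constant on tiles. So if $x=(I,y_I)$ and $y_I$ lies in the projected tile $T\subset\mathbb R^I$, then

$$\mu_x(1_{\Omega_0}q_f)=\frac{b_{I,T}(f)^2}{|T|},\qquad b_{I,T}(f)=\Big(\int_{\Omega_0\cap\{z:\,z_I\in T\}}q_f\Big)^{1/2}.$$

For $I=\emptyset$ there is one projected tile, with $|T|=1$. By (4.10), the vector $b(f)=(b_{I,T}(f))$ has $\ell^2$-norm at most $C_\varepsilon t$.

Condition on the observations. Take independent isonormal Gaussian processes $W_i$ on $L^2(\nu_{X_i})$, independent of the $g_i$. Let $T_i$ be the projected tile belonging to $X_i$, and set

$$G_f'=\sum_{i:\,X_i\text{ good}}W_i(1_{\Omega_1}Su)+\sum_{i:\,X_i\text{ good}}\frac{g_i\,b_{J_i,T_i}(f)}{\{|T_i|\,\mu_{X_i}(\rho)\}^{1/2}}.$$

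The second sum is omitted in Model C. The increments of $G$ have variances no larger than those of $2G'$. By the Sudakov–Fernique inequality, $E\sup G\le2E\sup G'$.

*Two traces.* If a centered Gaussian process is linear on a Hilbert space and its covariance has trace $\lambda$, then its expected supremum over the ball of radius $t$ is at most $t\sqrt\lambda$.

The first sum in $G'$ is linear in $u\in L^2(\varphi)$. The functional $u\mapsto Su(y)$ has squared norm $\int s(y,z)^2\varphi(z)^{-1}\,dz\le C/\rho(y)$. By the definition of a good observation and (2.1), the expected trace is at most

$$Cn\int\nu_x(1_{\Omega_1}/\rho)\,\mu_x(\rho)\,Q(dx)=Cn|\Omega_1|\le C_\varepsilon n^2r^2.$$

The second sum is linear in $b\in\ell^2$. By (5.1), its expected trace is at most

$$C_\varepsilon n\sum_I\big|\{y_I:\rho_I(y_I)\ge1/n\}\big|\le C_\varepsilon n^2r^2.$$

This proves that $EZ(t)\le C_\varepsilon rt$.

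*Concentration.* We use the following consequence of Bousquet's (2002) inequality. For a countable class of functions with $|\chi|\le1$ and $P\chi^2\le\sigma^2$, the variable $Z=\sup(P_n-P)\chi$ satisfies

$$Z\le2EZ+\sigma\sqrt{2\tau/n}+C\tau/n$$

with probability at least $1-e^{-\tau}$. By (4.1), (4.3) and (4.10), we may take $\sigma=C_\varepsilon t$. □

PROOF OF THEOREM 2.2. Under (2.2), inequality (4.1) gives $H^2(q_f,\rho)\le\Lambda^2(q_f,\rho)/\delta$. For $f=\hat f_h$, inequalities (4.9) and (4.13) then yield

$$\delta e^2\le C\varepsilon e^2+C_\varepsilon(re+r^2)+C\{(P_n-P)\chi_f\}_+.$$

Choose $\varepsilon$ so that $C\varepsilon\le\delta/2$, and let the constants depend on $\delta$ for the rest of the proof. We may assume that $r$ is as small as Section 4 requires, since $H^2\le2$ always. We obtain

$$e^2\le Cr^2+C\{(P_n-P)\chi_f\}_+.$$

Let $t=2^jr$ exceed a sufficiently large constant multiple of $r$. The event $t/2<e\le t$ then implies $Z(t)\ge ct^2$. By Lemma 5.1, its probability is at most $\exp(-c'nt^2)$. Summing over $j$ gives $Ee^2\le C(r^2+1/n)\le Cr^2$. Since $H^2(\varphi,f^*)\le Cr^2$, the theorem follows. □

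PROOF OF THEOREM 2.5. Dominated convergence shows that $r\to0$. Fix $\varepsilon$, and let $f=\hat f_h$. Apply Lemma 5.1 with radius $\sqrt2$ and with $\tau$ a small multiple of $n$. For large $n$, outside an event of probability at most $e^{-c_\varepsilon n}$, inequalities (4.1), (4.4), (4.8) and (4.13) give

$$\int\pi\,(\sqrt{q_f}-\sqrt{f^*})^2+\mathcal E(f)\le C\varepsilon,\qquad\int q_f\le1+C\varepsilon.$$

Take $\lambda\in[\varepsilon,1]$. On the set $\{\pi\ge\lambda\}$, the squared Hellinger distance between $q_f$ and $f^*$ is at most $C\varepsilon/\lambda$. Their masses on this set thus differ by at most $C\sqrt{\varepsilon/\lambda}$. The bound on $\int q_f$ then controls the mass of $q_f$ elsewhere, and

$$H^2(q_f,f^*)\le2P(\pi(Y)<\lambda)+C\sqrt{\varepsilon/\lambda}.$$

By (4.4) and (4.9), for large $n$ the quantity $H^2(\hat f_h,f^*)$ is at most $C$ times the right side. This can be made arbitrarily small by choosing first $\lambda$ and then $\varepsilon$. The Borel–Cantelli lemma gives the last assertion. □

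## 6. Choice of the bandwidth

We work in Model M under (2.2), and constants may depend on $\delta$.

Split the sample into two halves. Let $\mathcal H$ consist of 1 and of all $h=2^k$, $k\in\mathbb Z$, such that

$$2^{-n}h\le|Y_i-Y_j|\le2^nh$$

for some pair of complete records in the first half. This set has at most $2n^3$ elements. The *candidates* are the estimates $\hat f_h$, $h\in\mathcal H$, computed from the first half. With $P_n'$ the empirical law of the second half, let $\hat f$ be a candidate $g$ that minimizes

$$\max_{\text{candidates }f}P_n'\chi_{f,g}.$$

This rule is of the type introduced by Baraud, Birgé and Sart (2017).

PROOF OF THEOREM 2.6. Condition on the first half, and let $g$ be a candidate closest to $f^*$ in $H$. We apply (4.2), (4.3), Bernstein's inequality and a union bound. With probability at least $1-e^{-\tau}$, every candidate $f$ satisfies

$$P_n'\chi_{f,g}\le-\tfrac18\Lambda^2(f,g)+U,\qquad U=C\Big\{H^2(g,f^*)+\frac{\tau+\log n}n\Big\}.$$

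On this event the criterion at $g$, and hence at $\hat f$, is at most $U$. By antisymmetry,

$$U\ge P_n'\chi_{g,\hat f}=-P_n'\chi_{\hat f,g}\ge\tfrac18\Lambda^2(\hat f,g)-U.$$

Using (4.1) and integrating over $\tau$, we obtain

$$E\,H^2(\hat f,f^*)\le C\,E\min_{h\in\mathcal H}H^2(\hat f_h,f^*)+C\,\frac{\log n}n. \tag{6.1}$$

Doubling $h$ or halving $n$ changes $B+V$ by a bounded factor. There is therefore a deterministic power of two, $h^*$, at which $r^2=B+V$ is within a constant factor of its infimum over $h$. Lemma 7.2 gives $(\log n)/n\le Cr^2$. In view of (6.1) and Theorems 2.2 and 2.3, it remains to prove

$$P(h^*\notin\mathcal H)\le Cr^2. \tag{6.2}$$

Rescale so that $h^*=1$. We may assume that $r$ is small, and hence that $n$ is large. Mark a record in the first half if it is complete and $f^*(Y_i)\le1$. By Lemma 7.2, each record in that half is marked with probability at least $\delta/2$. So at least $\delta n/8$ records are marked, except with probability $C/n$.

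Partition $\mathbb R^d$ into unit cubes $K$, and take $\varphi$ from Lemma 7.1 with a fixed $\varepsilon$. The expected number of cubes occupied by $Y_1,\dots,Y_n$ is at most

$$\sum_K\min\Big(1,n\int_Kf^*\Big)\le Cn\int\min(\varphi,1/n)+2nH^2(\varphi,f^*)\le Cnr^2.$$

By Markov's inequality, fewer than $\delta n/8$ cubes are occupied, except with probability $Cr^2$. Two marked records then share a cube, so their distance is at most $\sqrt d\le2^n$. Since $f^*\le1$ at marked points, the probability that some two of them are closer than $2^{-n}$ is at most $Cn^22^{-nd}\le C/n$. This proves (6.2). □

PROOF OF COROLLARY 2.7. On $\mathcal D(\beta,\gamma,R)$ we have $B\le CR^2h^{2\beta}$ and $V\le R(nh^d)^{-\gamma}$. Take $h=n^{-\gamma/(2\beta+\gamma d)}$, and apply Theorems 2.4(c) and 2.6.

For the lower bound, keep this $h$ and let $m=\lfloor nh^{2\beta}/2\rfloor$. Fix a density $g$ whose square root is smooth and compactly supported. Let $g_{j,+}$ and $g_{j,-}$, $1\le j\le m$, be translates of $h^{-d}g(\cdot/h)$, with supports disjoint from each other and from that of $g$. For $\sigma\in\{+,-\}^m$ put

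$$f_\sigma=(1-m/n)\,g+\frac1n\sum_{j=1}^mg_{j,\sigma_j}.$$

By interpolation between $L^2$ and $W^{2,2}$, the square root of the second term has squared $W^{\beta,2}$-norm at most $C(m/n)h^{-2\beta}\le C$. That term contributes at most $C(m/n)(nh^d)^\gamma\le C$ to $\int f_\sigma^{1-\gamma}$. Hence every $f_\sigma$ belongs to the class when $R$ is large.

Choose $\sigma$ uniformly at random. With probability $(1-1/n)^n\ge1/4$, no $Y_i$ falls in the $j$th pair of supports. In that case $\sigma_j$ remains uniform given the data, and any estimator has conditional expected loss at least $1/(2n)$ on this pair. The Bayes risk is therefore at least $m/(8n)$, which has the stated order. □

## 7. Properties of the smoothing operators

Recall that $h=1$. On the cube, reflected functions are periodic, and the cosines are eigenfunctions of every radial convolution. Integrations by parts are then taken over a period, and Fourier integrals are read as sums.

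**LEMMA 7.1.** *For each sufficiently small $\varepsilon>0$, if $B$ is small enough in terms of $\varepsilon$, there is a positive density $\varphi$ satisfying (4.4). Moreover, for every value of $B$, we have $H^2(S'f^*,f^*)\le CB$ whenever $S'$ is convolution with a radial density supported in the unit ball.*

PROOF. Let $G$ be the density proportional to $\exp\{-(1+\varepsilon^2|y|^2)^{1/2}\}$, and put $\psi=G*\sqrt{f^*}$. Then $\psi>0$, $|\nabla\psi|\le\varepsilon\psi$ and $|\nabla^2\psi|\le C\psi$. The characteristic function $\hat G$ is even, smooth and rapidly decreasing. Hence

$$|1-\hat G(\omega)|+|\omega|^2|\hat G(\omega)|\le C_\varepsilon\min(1,|\omega|^2),$$

and so

$$\|\psi-\sqrt{f^*}\|_2^2+\|\nabla^2\psi\|_2^2\le C_\varepsilon B.$$

Integration by parts, as in Lions and Villani (1995), gives

$$\int\frac{(\partial_j\psi)^4}{\psi^2}=3\int\frac{(\partial_j\psi)^2\,\partial_j^2\psi}{\psi},\qquad\text{and thus}\qquad\int\frac{(\partial_j\psi)^4}{\psi^2}\le9\int(\partial_j^2\psi)^2.$$

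For small $B$ we have $\|\psi\|_2\ge1/2$. Set $\varphi=\psi^2/\|\psi\|_2^2$. Then $|\nabla\log\varphi|\le2\varepsilon$, and

$$H^2(\varphi,f^*)+\int\varphi\,|\nabla^2\log\varphi|^2+\int\frac{|\nabla^2\varphi|^2}{\varphi}\le C_\varepsilon B. \tag{7.1}$$

Since $A$ has mean zero, every twice continuously differentiable $g$ satisfies

$$|Sg(y)-g(y)|\le\int\!\!\int_0^1|\nabla^2g(y+tz)|\,A(z)\,dt\,dz.$$

Apply this to $\log\varphi$ and to $\varphi$. Over distance 1, the function $\varphi$ changes by a factor of at most $e^{2\varepsilon}$. In particular, $|\rho/\varphi-1|\le C|S\log\varphi-\log\varphi|$. Therefore (7.1) gives

$$\int\frac{(\rho-\varphi)^2}\varphi+\int\frac{(S\varphi-\varphi)^2}\varphi\le C_\varepsilon B. \tag{7.2}$$

The same slow variation shows that $|\eta|\le C\varepsilon$ and that $S$ is bounded on $L^2(1/\varphi)$. Since $\varphi\eta=S(\rho-\varphi)+(S\varphi-\varphi)$, we obtain (4.4).

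For the last assertion, fix $\varepsilon$. The bound on $S\varphi-\varphi$ in (7.2) holds equally for $S'$, and $H(S'f^*,S'\varphi)\le H(f^*,\varphi)$. This settles the case of small $B$. Otherwise the assertion follows from $H^2\le2$. □

**LEMMA 7.2.** *On $\mathbb R^d$ we have $B+V\ge c\,n^{-4/(d+4)}$. Also, for every $t>0$,*

$$\int_{\{f^*>t\}}f^*\le C_tB.$$

PROOF. For $0<\lambda\le1$, write $\sqrt{f^*}=\psi_0+\psi_1$, where $\psi_0$ contains the frequencies $|\omega|\le\lambda$. Then $\|\psi_0\|_\infty^2\le C\lambda^d$ and $\|\psi_1\|_2^2\le B/\lambda^4$.

The set $\{f^*>1/n\}$ has measure at most $nV$, and its complement carries mass at most $V$. Hence

$$1\le V+C\lambda^dnV+2B/\lambda^4.$$

The choice $\lambda=n^{-1/(d+4)}$ gives the first assertion. For the second, choose $\lambda$ so that $\|\psi_0\|_\infty^2\le t/4$. Then $f^*\le4\psi_1^2$ on $\{f^*>t\}$. □

The next lemma is a converse to the last assertion of Lemma 7.1. It is needed because $S$ acts on $f^*$, whereas $B$ measures the smoothness of $\sqrt{f^*}$.

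**LEMMA 7.3.** *On $\mathbb R^d$ and on the cube, $B\le C\,H^2(Sf^*,f^*)$.*

PROOF. Write $f=f^*$ and $H_0=H(Sf,f)$. We construct a smooth density $F$ such that

$$H^2(F,f)+\|\Delta\sqrt F\|_2^2\le CH_0^2. \tag{7.3}$$

This suffices, since $B$ is at most twice the left side.

*Factoring the Laplacian.* Let $k=d+4$, and let $\hat A$ be the characteristic function of $A$. Since $A$ has bounded variation and compact support, $\hat A$ is entire and $|\hat A(\omega)|\le C/(1+|\omega|)$ for $|\operatorname{Im}\omega|\le1$. In particular, the $k$-fold convolution $A^{*k}$ is of class $C^3$.

By radial symmetry, $\hat A(\omega)=\alpha(\omega\cdot\omega)$, where $\alpha$ is entire, $\alpha(0)=1$ and $\alpha'(0)<0$. Moreover, $\hat A(\omega)\ne1$ for real $\omega\ne0$. It follows that

$$\hat\kappa(\omega)=\frac{(\omega\cdot\omega)\,\hat A(\omega)^k}{1-\hat A(\omega)}$$

extends holomorphically to a tube $|\operatorname{Im}\omega|<2c_0$, where it is $O((1+|\omega|)^{2-k})$. Shifting the contour of integration shows that its inverse transform satisfies $|\kappa(y)|\le Ce^{-c_0|y|}$. By construction,

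$$\Delta S^kf=\kappa*(Sf-f). \tag{7.4}$$

*Construction of $F$.* Fix $\lambda>c_0^{-2}$, and let $R_\lambda$ be the convolution kernel of $(I-\lambda\Delta)^{-1}$ on $\mathbb R^d$. This Bessel kernel is a positive, radially decreasing density. For $|y|\ge1$ it lies between constant multiples of

$$\Gamma(y)=(1+|y|)^{-(d-1)/2}e^{-|y|/\sqrt\lambda}.$$

We also have $\Gamma(y+z)\le(1+|z|)^{(d-1)/2}e^{|z|/\sqrt\lambda}\,\Gamma(y)$. Consequently,

$$R_\lambda*e^{-c_0|\cdot|}\le C\Gamma,\qquad \Gamma*A\le C\Gamma,\qquad R_\lambda*A^{*k}\ge c\Gamma.$$

Put $F=R_\lambda*S^kf$. These bounds show that $F$ is positive, that its derivatives up to order three are bounded by $CF$, and that $\Gamma*(f+Sf)\le CF$. By (7.4) and the Cauchy–Schwarz inequality,

$$(\Delta F)^2\le C\,(\Gamma*|Sf-f|)^2\le CF\cdot\Big(\Gamma*\frac{(Sf-f)^2}{Sf+f}\Big).$$

Therefore

$$I_0:=\int\frac{(\Delta F)^2}F\le CH_0^2.$$

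Since $F-S^kf=\lambda\Delta F$, we get $H^2(F,S^kf)\le\lambda^2I_0$. Since $S$ does not increase $H$, we get $H(S^kf,f)\le kH_0$. This bounds the first term in (7.3).

*Passing to the square root.* Let $\ell=\log F$, so that $\Delta F/F=\Delta\ell+|\nabla\ell|^2$. Put

$$I_1=\int F|\nabla^2\ell|^2,\qquad I_2=\int F|\nabla\ell|^4,\qquad I_3=\int F\,\nabla^2\ell(\nabla\ell,\nabla\ell),$$

where the matrix norm is the Euclidean one. The derivative bounds on $F$ justify the following integrations by parts, which are a form of Bochner's identity:

$$I_0=-\int F\,\nabla\ell\cdot\nabla(\Delta\ell+|\nabla\ell|^2)=I_1-I_3,\qquad 2I_3=-\int|\nabla\ell|^2\Delta F.$$

Thus $I_1\le I_0+\frac12\sqrt{I_0I_2}$. On the other hand, $|\nabla\ell|^2=\Delta F/F-\Delta\ell$ gives $\sqrt{I_2}\le\sqrt{I_0}+\sqrt{dI_1}$. These two inequalities imply $I_1+I_2\le CI_0$. Finally,

$$\Delta\sqrt F=\sqrt F\,\big(\tfrac12\Delta\ell+\tfrac14|\nabla\ell|^2\big),$$

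and (7.3) follows. □

PROOF OF THEOREM 2.3. Let $\mathcal R=E\,H^2(\tilde f_h,f^*)$. By convexity and Lemma 7.3,

$$\mathcal R\ge H^2(Sf^*,f^*)\ge cB.$$

This proves the assertion for the cube. It also gives $E\,H^2(\tilde f_h,Sf^*)\le4\mathcal R$.

On $\mathbb R^d$, fix $y$ and put $W=\tilde f_h(y)$, $m=Sf^*(y)$ and $\sigma^2=\operatorname{Var}A(y-Y)$. Then $E(W-m)^2=\sigma^2/n$, and

$$E\{(W-m)^2(W+m)\}=E(W-m)^3+\frac{2m\sigma^2}n\le\frac{\sigma^2}n\Big(\frac{\|A\|_\infty}n+2m\Big).$$

The Cauchy–Schwarz inequality now gives

$$E(\sqrt W-\sqrt m)^2\ge\frac12\,E\frac{(W-m)^2}{W+m}\ge\frac{\sigma^2}{2\|A\|_\infty+4nm}. \tag{7.5}$$

Let $a_2=\int A^2$, and let $S'$ be convolution with $A^2/a_2$. Then $\sigma^2=a_2S'f^*(y)-m^2$. Consider the set where

$$Sf^*\le2f^*,\qquad S'f^*\ge f^*/2,\qquad f^*\le a_2/16.$$

On this set $\sigma^2\ge a_2f^*/4$, so the right side of (7.5) is at least $c\min(f^*,1/n)$.

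Where the first or the second condition fails, $f^*$ is bounded by a constant times $(\sqrt{Sf^*}-\sqrt{f^*})^2$ or $(\sqrt{S'f^*}-\sqrt{f^*})^2$, respectively. Lemma 7.1 bounds the $f^*$-mass of these points by $CB$, and Lemma 7.2 does the same for the third condition. Integrating (7.5), we conclude that $V\le C(\mathcal R+B)\le C\mathcal R$. □

## REFERENCES

BARAUD, Y., BIRGÉ, L. and SART, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207** 425–517.

BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

CHÉRIEF-ABDELLATIF, B.-E. and NÄF, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449.

CSISZÁR, I. and TUSNÁDY, G. (1984). Information geometry and alternating minimization procedures. *Statist. Decisions Suppl.* **1** 205–237.

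DEVROYE, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* **11** 896–904.

DEVROYE, L. and LUGOSI, G. (1997). Nonasymptotic universal smoothing factors, kernel complexity and Yatracos classes. *Ann. Statist.* **25** 2626–2637.

DUBNICKA, S. R. (2009). Kernel density estimation with missing data and auxiliary variables. *Aust. N. Z. J. Stat.* **51** 247–270.

DU ROY DE CHAUMARAY, M., LEVINE, M. and MARBAC, M. (2025). Rates of convergence of maximum smoothed log-likelihood estimators for semi-parametric multivariate mixtures. arXiv:2511.04226.

EGGERMONT, P. P. B. and LARICCIA, V. N. (1995). Maximum smoothed likelihood density estimation for inverse problems. *Ann. Statist.* **23** 199–220.

LEVINE, M., HUNTER, D. R. and CHAUVEAU, D. (2011). Maximum smoothed likelihood for multivariate mixtures. *Biometrika* **98** 403–416.

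LIONS, P.-L. and VILLANI, C. (1995). Régularité optimale de racines carrées. *C. R. Acad. Sci. Paris Sér. I Math.* **321** 1537–1541.

MAURER, A. (2016). A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory* 3–17. Springer, Cham.

ROBINS, J. M. and GILL, R. D. (1997). Non-response models for the analysis of non-monotone ignorable missing data. *Stat. Med.* **16** 39–56.

RUBIN, D. B. (1976). Inference and missing data. *Biometrika* **63** 581–592.

SUN, B. and TCHETGEN TCHETGEN, E. J. (2018). On inverse probability weighting for nonmonotone missing at random data. *J. Amer. Statist. Assoc.* **113** 369–379.

TITTERINGTON, D. M. and MILL, G. M. (1983). Kernel-based density estimates from incomplete data. *J. Roy. Statist. Soc. Ser. B* **45** 258–266.

VAN DE GEER, S. (2000). *Empirical Processes in M-Estimation*. Cambridge Univ. Press.

YU, T., LI, P. and QIN, J. (2014). Maximum smoothed likelihood component density estimation in mixture models with known mixing proportions. arXiv:1407.3152.

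ZOU, Y., HU, H., KREMLING, G. and NÄF, J. (2026). Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113.
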